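# Adversarial Online Collaborative Filtering with Expiring Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online collaborative filtering under the no-repetition constraint when items expire. If the inventory only grows, biclustered preferences can be learned with regret linear in the number of users and items (Pasteris et al., 2024). We show that deadlines lead to three different rates. For $N$ users, $N$ items and preferences of bounded rank, the minimax regret against an omniscient oracle is $N^{1+o(1)}$ if the visits are fixed in advance, $N^{4/3+o(1)}$ if they may react to the recommendations, and $N^{3/2+o(1)}$ for deterministic learners. In the reactive case we determine the dependence on every parameter. For $M\times N$ matrices within $\Delta$ entries of Boolean rank $r$, the regret is $(rMN)^{2/3}+r(M+N)+\Delta$, up to logarithms and a factor $r^{o(1)}$. The same three exponents govern online matrix completion with one-sided feedback, where general apple tasting bounds give only $N^{3/2}$. Our algorithms are not computationally efficient.

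**Keywords:** Collaborative filtering, No-repetition constraint, Expiring items, Apple tasting, Low rank.

## 1 Introduction

Much of what recommendation systems offer has a short life. Job openings close, news goes stale, and films leave the catalogue. Collaborative filtering (CF) uses the feedback of some users to decide what to show to others. When an item is about to disappear, this feedback has to be gathered and used in time.

Pasteris et al. (2024) developed an adversarial theory of online CF. Users arrive in an arbitrary order, receive one item per visit, and answer with a like or a dislike. No item may be recommended twice to the same user. For $M$ users in $C$ clusters and $N$ items in $D$ clusters, their algorithm Orca has the optimal regret $O(\min\{C,D\}(M+N))$. The bound holds when items are added over time, and its proof allows arrivals to depend on past recommendations. It does require that items stay forever. Orca profiles each newcomer on old representative items, and an item that it overlooks can always be recommended later.

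We ask what becomes of this theory when each item has a deadline, announced on its release. The benchmark is still the best schedule in hindsight. An oracle that knows the preferences attains it online, by serving the liked item that expires first. Regret therefore still measures only the cost of learning.

**Our contributions.** For $M=N$ and any fixed rank $r\ge2$, the minimax regret is as follows.

| Learner | Environment | Lower bound | Upper bound |
|---|---|---|---|
| randomized | oblivious | $\Omega(N)$ | $N\,\mathrm{polylog}\,N$ (Theorem 3) |
| randomized | adaptive | $\Omega(N^{4/3})$ (Theorem 2) | $O(N^{4/3}\log N)$ (Theorem 1) |
| deterministic | either | $N^{3/2-o(1)}$ (Theorem 4) | $O(N^{3/2}\log N)$ |

The first lower bound is elementary: let each user like one of two items, at random. The last upper bound follows from Chase and Mehalel (2024) through our Lemma 1. The other four entries are new. Both superlinear lower bounds need only two user clusters, three item clusters, and two items in stock at a time.

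In the adaptive case (Section 3) we find the dependence on the rank, the shape of the matrix, the horizon and the amount of adversarial perturbation. The regret grows as the cube root of the horizon. In the oblivious case (Section 4) we show that near-linear regret survives arbitrary deadlines, even for perturbed low-rank preferences.

**Discussion and related work.** The closest work is that of Pasteris et al. (2024), whose dynamic inventory is our model with infinite deadlines. Other regret analyses under the no-repetition constraint let users arrive at random or all together (Bresler et al., 2014; Ariu et al., 2020; Pal et al., 2023; Karzand and Bresler, 2025).

We connect expiring items to *apple tasting*, in which a learner sees a label only after predicting 1 (Helmbold et al., 2000; Raman et al., 2024). For $P$ entries of a rank-$r$ matrix, the general apple tasting bounds give $\tilde O(\sqrt{r(M+N)P})$ mistakes. This is $\tilde O(N^{3/2})$ in the setting of the table, and we know of no better earlier bound. Appendix A discusses further work and credits the tools we borrow.

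## 2 Preliminaries, Learning Tasks, and a Reduction

Preferences form a matrix $L\in\{0,1\}^{M\times N}$, fixed before learning starts. The numbers $M$ and $N$ are known. We write $n=M+N$ and $\Lambda=\lceil\log_2(2MN)\rceil$, and $\mathbb 1[\cdot]$ is an indicator.

**The expiring inventory problem.** On trial $t$:

1. The environment may advance a public clock and release new items, each with a deadline. It then reveals a user $i_t$. The inventory $\mathcal I_t$ consists of the released items whose deadline has not passed.
2. Learner recommends an item $j_t\in\mathcal I_t$ that it has not recommended to $i_t$ before, or passes.
3. After a recommendation, Learner sees $L_{i_t,j_t}$.

The regret $R$ is the largest number of likes that any legal schedule obtains on the same trials, minus the number Learner obtains. Our algorithms pass only when they will never use any of the remaining items for that user, so forcing them to recommend one does no harm.

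An *oblivious* environment fixes all trials in advance. An *adaptive* one may use the past. A pair $(i,j)$ is *exposed* if $j$ is in the inventory during some visit of $i$. We let $P\le MN$ be an upper bound on the number of exposed pairs. With $T$ trials and an inventory of bounded size, one can take $P=O(T)$.

**General preference matrices.** A matrix is $(C,D)$-*biclustered* if it has at most $C$ distinct rows and $D$ distinct columns. It has *Boolean rank* at most $r$ if users and items can be given subsets of $r$ tags so that a user likes exactly the items with which she shares a tag.

**Definition 1.** A binary matrix $L^*$ has *dimension* at most $r$ if there are $u_i\in\{0,1\}^r$ and $v_j\in\mathbb R^r$ with $L^*_{i,j}=\mathbb 1[\langle u_i,v_j\rangle\ne0]$.

The dimension is at most the Boolean rank. It is also at most the real rank: let $u_i$ list the entries of row $i$ in a column basis. Both ranks are at most $\min\{C,D\}$.

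Given the $u_i$, a column is determined by at most $r$ users whose vectors span those of its zeros. Hence the number of matrices of dimension at most $r$ is at most
$$2^{rM}(M+1)^{rN}\le e^{rn\Lambda}.\tag{1}$$
We allow $L$ to differ from $L^*$ in at most $\Delta$ entries, which we call *corrupted*.

**One-sided completion.** In this auxiliary game an adversary offers distinct pairs $(i,j)$ one at a time. The algorithm accepts or rejects each pair, and sees $L_{i,j}$ only if it accepts. Its *loss* is the number of accepted zeros plus the number of rejected ones.

A completion algorithm yields a recommender as follows. On trial $t$, offer it the pairs $(i_t,j)$, $j\in\mathcal I_t$, that it has not yet seen, in order of deadline. Stop at the first acceptance and recommend that item.

**Lemma 1.** *(a) The regret of this recommender is at most the loss of the completion algorithm.*

*(b) Take a completion adversary for $M\times\lfloor N/2\rfloor$ matrices that offers its pairs column by column, and pad the matrices to width $N$ with all-one columns. There is an adaptive environment, with at most two items in stock at a time, such that every recommender induces a completion algorithm whose loss against the adversary is at most the recommender's regret.*

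*Both constructions are deterministic.*

## 3 The Adaptive Case

The exponent $4/3$ comes from the following example. Hide an $N^{2/3}\times N^{2/3}$ rectangle of ones in an $N\times N$ matrix, and stop offering a row and a column as soon as a one is found in them. Ignoring the rectangle loses $N^{4/3}$. Uncovering it takes $N^{2/3}$ discoveries, each of which costs $N^{2/3}$.

The upper bound must show that no more intricate pattern of offers is worse. The difficulty is that the algorithm may see only $N^{2/3}$ ones, while the matrix takes about $N$ bits to describe. It therefore first learns coarse supersets of the ones, which are much cheaper to describe.

### 3.1 The Algorithm Funnel

A *filter* $f$ is an online rule that flags some of the pairs shown to it. We write $|f|$ for the number of pairs it flags.

A *committee* with prior $\mu$ and penalty $\lambda\in(0,1]$ keeps a weight for each filter, initially given by $\mu$. It flags a pair when filters holding at least half of the weight do so. After each pair it multiplies the weights of the filters that flagged the pair by $e^{-\lambda}$. The committee can be *corrected* on a pair that it did not flag. It then also halves the weights of the filters that did not flag that pair.

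Our prior $\mu(r,\alpha,\beta)$ is the law of the following random filter. All choices are independent.

- Each user joins a *panel* with probability $\alpha$. Each panel user receives a uniform vector $\hat u_i\in\{0,1\}^r$.
- Each item becomes a *landmark* with probability $\beta$.
- Two exception lists $X$ and $Y$ each contain each pair with probability $1/(2MN)$.

The filter keeps subspaces $F_j$ and $G_i$ of $\mathbb R^r$, initially $F_j=\{0\}$ and $G_i=\mathbb R^r$. On a pair $(i,j)$ it takes three steps:

1. Flag the pair if $G_i\not\subseteq F_j$.
2. If $j$ is a landmark and $(i,j)\notin Y$, set $G_i\leftarrow G_i\cap F_j$.
3. If $i$ is in the panel and $(i,j)\notin X$, set $F_j\leftarrow F_j+\mathrm{span}(\hat u_i)$.

Informally, $F_j$ contains the user vectors believed to dislike $j$, and $G_i$ contains the vectors still considered possible for user $i$. The filter never looks at a label.

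> **Algorithm 1: Funnel.**
>
> **Initialization.** Let $H=\lceil\log_2n\rceil$, $q_0=1$, and $q_h=2^{-h-4}$ for $1\le h\le H$.
>
> Weight the binary matrices by drawing $r$ uniformly from $[N]$, and then a uniform matrix of dimension at most $r$.
>
> For $1\le h<H$, create committee $h$ with penalty $q_h^2/2$. Its prior puts mass $1/2$ on the filter that flags everything. Otherwise it draws $r$ uniformly from $[N]$ and uses $\mu(r,\alpha_h,\beta_h)$, where
> $$\alpha_h=\frac{q_h}{64\Lambda^2},\qquad \beta_h=\min\Bigl\{\alpha_h,\sqrt{\tfrac{q_h^3M}{\Lambda^3N}}\Bigr\}.$$
>
> **For each offered pair:**
>
> 1. If the matrices with a one in this entry hold at least half of the weight, the pair has *level* 0. Otherwise show it to all committees. Its level is the least $h$ whose committee flags it, or $H$ if none does.
> 2. Accept a pair of level $h$ with probability $q_h$.
> 3. On a zero of level 0, or an accepted one of level 1, halve the weights of the matrices that disagree with the entry.
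> 4. On an accepted one of level $h+1\ge2$, correct committee $h$.

### 3.2 Analysis

**Theorem 1.** *Let $L$ differ in at most $\Delta$ entries from a matrix of dimension at most $r$, where $r\ge1$. Against every adaptive environment, Funnel satisfies*
$$\mathbb E[R]=O\bigl(\Lambda\,(r^2MNP)^{1/3}+\Lambda^3r(M+N)+\Delta\bigr).$$
*The same bound holds for its loss in one-sided completion with at most $P$ offers. It does not need to know $r$, $\Delta$ or $P$.*

*Proof sketch (full proof in Appendix B.3).* Suppose that $w$ ones are shown to the committees. If a filter guesses the panel's vectors and both lists correctly, it flags all these ones and about $rN/\alpha+rM/\beta$ other pairs. The guess costs $\tilde O(\alpha(rM+w)+\beta(w+rN/\alpha))$ bits.

A level sampled at rate $q$ pays $1/q$ per bit and $q$ per flag. With our parameters this comes to $\tilde O(r\sqrt{MN/q}+rn)$ plus a small fraction of $w$. The filter that flags everything pays about $qP$ instead. The bounds $qP$ and $r\sqrt{MN/q}$ meet at $(r^2MNP)^{1/3}$. ∎

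The leading term is optimal in all four of its parameters, up to logarithms and a factor $r^{o(1)}$.

**Theorem 2.** *Let $r\ge2$, $1\le P\le MN$ and $g=\lceil MN/P\rceil$. Suppose that*
$$1000\,r\,g\max\{M,N\}\le\min\{M,N\}^2.$$
*For every algorithm there are a matrix of Boolean rank at most $r$ and an adaptive environment such that*
$$\mathbb E[R]\ge (r^2MNP)^{1/3}\,e^{-O(\sqrt{\ln r})}.$$
*The environment exposes at most $P$ pairs and keeps at most two items in stock. If the hypothesis holds with $r^4$ in place of $r$, the matrix can be taken to be $(r,r+1)$-biclustered, and hence of real rank at most $r$.*

**Corollary 1.** *Let $2\le r\le\min\{M,N\}$ and $0\le\Delta\le MN$. Over matrices within $\Delta$ entries of Boolean rank at most $r$, the minimax regret against adaptive environments is*
$$(rMN)^{2/3}+r(M+N)+\Delta$$
*up to a factor $\Lambda^3e^{O(\sqrt{\ln r})}$. The same holds with dimension in place of Boolean rank.*

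## 4 The Oblivious Case

An oblivious environment cannot withdraw an item because Learner has just had a surprise with it. Learner can therefore follow up by trying that item on more users. This is enough to restore near-linear regret.

### 4.1 The Algorithm Relay

Relay is given $r$ and $\Delta$. Number the items in order of release. Pairs travel along a line of *stations*, each of which keeps one first-in-first-out queue per user. Every pair carries a *guess*, initially 0, and may be labelled a *suspect*. It is an *error* if its guess differs from its entry of $L$.

On trial $t$, the newly exposed pairs of $i_t$ join the first queue in increasing item order. The stations then run in order, each taking the pairs of $i_t$ from its queue one at a time. A station discards an expired pair. Otherwise it either hands the pair on or *reads* it, which means recommending the item. A read removes the pair from the line and ends the trial at once.

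If no station reads, the trial is *free*. Relay then considers the legal items whose pair has left the last station with guess 1, and recommends one with the earliest deadline.

> **Algorithm 2: the stations of Relay.**
>
> Let $\eta=1/(400\Lambda)$, $\rho=r+1$ and $\gamma=\rho^2/\eta^8$.
>
> **For** $W=MN,\ MN/2,\ldots$, while $\eta W\ge\rho n+\Delta$, append a *stage*:
>
> 1. Every pair entering the stage becomes a suspect.
> 2. **For** $Z=MN,\ MN/2,\ldots$, while $\eta^2Z\ge\gamma W$, append Scout$(Z,W)$ and then Sieve$(Z,W)$.
> 3. Append Corrector$(W)$.

Here $W$ will bound the expected number of errors and $Z$ the expected number of suspects. Stations hand on non-suspects unchanged. For given $Z$ and $W$, put
$$d=\Bigl\lceil\frac Zn\Bigr\rceil,\quad \tau=\frac{\gamma n}{dW},\quad \theta=\frac{\eta d}{\gamma},\quad \beta=\frac{\rho}{\eta^2d},\quad b=1+\frac{2\rho\gamma W}{\eta^2d},\quad q=\min\Bigl\{1,\frac b{\eta W}\Bigr\}.$$

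**Scout.** In the order in which it processes them, Scout cuts the suspects with a given user and guess into *row chunks* of $d$ pairs. Likewise it cuts the suspects with a given item into *column chunks* of $d$ pairs. Last chunks may be shorter.

For each suspect it tosses a coin of bias $\tau$. It reads the pair if the coin shows heads, or if it has already read an error in the pair's column chunk. Each of the first $\lfloor\theta\rfloor$ errors read in a column chunk *marks* its own row chunk.

**Sieve.** This station runs a committee with penalty $qW/Z$ and reads each suspect with probability $q$. It corrects the committee whenever it reads an error that the committee did not flag. An unread pair remains a suspect exactly when the committee flags it.

The filters are evaluated on the sequence of suspects processed by the preceding Scout, and their flags travel with the pairs. The prior lists each of the at most $MN$ possible column chunks independently with probability $1/(2MN)$. A listed chunk receives a uniform label, which is either "dense" or a pair $(k,v)$ with $0\le k<\Lambda$ and $v\in\{0,1\}^\rho$. Each pair is independently a landmark with probability $\beta$.

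The filter keeps subspaces $F_{I,k}$ and $G_{J,k}$, initially $\{0\}$ and $\mathbb R^\rho$. On a suspect in row chunk $I$ and column chunk $J$ it takes three steps:

1. Flag the pair if $I$ is already marked, or $J$ is labelled dense, or $G_{J,k}\not\subseteq F_{I,k}$ for some $k$.
2. If the pair is a landmark, set $G_{J,k}\leftarrow G_{J,k}\cap F_{I,k}$ for all $k$.
3. If $J$ has label $(k,v)$, set $F_{I,k}\leftarrow F_{I,k}+\mathrm{span}(v)$.

**Corrector.** This station keeps weights, initially uniform, on the binary matrices of real rank at most $r$. It replaces the guess of each suspect by the weighted majority entry, and reads the pair with probability $32rn\Lambda/W$. When a read shows the majority to be wrong, it halves the weights of the wrong matrices.

### 4.2 Analysis

**Theorem 3.** *Let $L$ differ in at most $\Delta$ entries from a binary matrix of real rank at most $r$, where $r\ge1$. Against every oblivious environment, Relay satisfies*
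$$\mathbb E[R]=O\bigl(\Lambda^{13}r^3(M+N)+\Lambda\Delta\bigr).$$

*Proof sketch (full proof in Appendix B.5).* Each Scout and Sieve together halve the number of suspects and release few errors. Once the errors are dense among the suspects, Corrector repairs most of them with few reads. Each stage thus halves the number of errors.

To find a good filter, sample a panel of column chunks in proportion to their numbers of errors, and treat them as if they had none. This is harmless in a row chunk with few errors, which probably meets no error of the panel. A row chunk with many errors is soon marked by Scout. ∎

Randomization is essential in Theorems 1 and 3.

**Theorem 4.** *Let $M=N\ge6$. For every deterministic algorithm there are a $(2,3)$-biclustered matrix and an oblivious environment such that $R\ge N^{3/2}e^{-O(\sqrt{\ln N})}$.*

This exponent is tight. Chase and Mehalel (2024, Theorem 1.2) give a deterministic apple tasting learner with $O(\sqrt{\ell T\log T})$ mistakes on realizable sequences of length $T$, for any class of Littlestone dimension $\ell$. By (1) we have $\ell=O(rn\Lambda)$. Lemma 1(a) then gives regret $O(\Lambda\sqrt{rnMN})$ when $\Delta=0$.

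## 5 Conclusions and Limitations

With expiring items, the cost of learning preferences depends polynomially on whether the environment can react and on whether the learner can randomize. We have determined the exponent in each case.

Our algorithms keep exponentially many weights, and we do not know whether the same rates can be reached in polynomial time. Corollary 1 leaves a gap of $r^{o(1)}$ besides logarithms. Relay needs bounds on $r$ and $\Delta$, and we do not claim that its factor $r^3$ is optimal. Finally, both upper bounds charge for every corrupted entry, so they say nothing about feedback with a constant noise rate.

## Appendix A Further Related Work

With full feedback, online matrix completion is well understood (Hazan et al., 2012; Herbster et al., 2020). Raman et al. (2024) show that realizable apple tasting has rate $1$, $\sqrt T$ or $T$ for a fixed class as $T\to\infty$. Our cube-root rate concerns horizons of at most $MN$, so the two results are consistent. Filmus et al. (2024) study the roles of adaptivity and randomization in bandit classification.

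Short-lived items appear in mortal bandits (Chakrabarti et al., 2008), which have no collaborative structure. Banerjee et al. (2014) prove competitive ratios for changing item sets in a different recommendation model.

We borrow the following tools.

- Covering sparse structures by few supersets is the idea of the container method (Kleitman and Winston, 1982; Balogh et al., 2015; Saxton and Thomason, 2015). Our filters are online analogues of containers.
- Lemma 2 is the weighted majority argument of Littlestone and Warmuth (1994). Lemma 3 is the sampling argument of Karger et al. (1995).
- Reading a column after a failed random test is used by Krishnamurthy and Singh (2013).
- The lower bounds use the induced matchings of Ruzsa and Szemerédi (1978), which Goel et al. (2012) applied to streaming lower bounds.
- The optimality of the earliest-deadline rule is due to Glover (1967).

## Appendix B Proofs

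### B.1 Proof of Lemma 1

Fix a user, a set of her visits, and a set of items, each usable from some visit until its deadline. We claim that always taking an unused usable item with the earliest deadline uses as many items as possible.

Take an optimal schedule that agrees with this rule for as long as possible. At the first disagreement the rule takes some item $j$. If the schedule uses $j$ later, swap its actions at the two visits. This is legal, because the other item, if any, expires no earlier than $j$. If the schedule never uses $j$, replace its action by $j$. In both cases we obtain an optimal schedule that agrees for longer, a contradiction.

(a) Let $\hat L_{i,j}=0$ if $(i,j)$ is ever rejected, and $\hat L_{i,j}=1$ otherwise. The recommender follows the earliest-deadline rule on the ones of $\hat L$. Its number of acceptances is therefore the optimum for $\hat L$. This is at least the optimum for $L$ minus the number of rejected ones. Every acceptance is a like unless it is an accepted zero.

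(b) For the $x$-th column $j$, release item $j$ with deadline $2x-1$ and a fresh all-one item $j'$ with deadline $2x$. At time $2x-1$, send user $i$ whenever the adversary offers $(i,j)$. Count the pair as accepted if $j$ is recommended. At time $2x$, send back every user whose pair was rejected.

The recommender sees $L_{i,j}$ only for accepted pairs, so it induces a completion algorithm. On an accepted pair it earns $L_{i,j}$, while the oracle earns 1. On a rejected pair it earns at most 1, while the oracle earns $L_{i,j}+1$ by recommending $j$ and then $j'$. ∎

### B.2 Two Tools

**Lemma 2.** *Suppose a committee flags $K$ pairs and is corrected $S$ times. Let $m(f)$ count the corrections on pairs that $f$ did not flag. Then*
$$\tfrac14(\lambda K+S)\le-\ln\mathbb E_{f\sim\mu}\,e^{-\lambda|f|-m(f)}.$$

*Proof.* Each flag multiplies the total weight by at most $1-(1-e^{-\lambda})/2\le e^{-\lambda/4}$. Each correction multiplies it by at most $3/4\le e^{-1/4}$. The total starts at 1, never increases, and ends at $\mathbb E_f[e^{-\lambda|f|}2^{-m(f)}]$. ∎

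The same argument applies to the weights on matrices in Funnel and in Corrector. If $L^*$ has prior weight $\pi$ and there are $S$ halving steps, of which $S'$ are on corrupted pairs, then
$$S/4\le\ln(1/\pi)+S'.\tag{2}$$

**Lemma 3.** *Let a finite sequence of objects carry independent coins of bias $\alpha$. Suppose that whether an object is active is determined by the earlier coins, and that at most $r$ active objects can show heads. Then the expected number of active objects is at most $r/\alpha$.*

*Proof.* The expected number of active objects showing heads is $\alpha$ times the expected number of active objects. ∎

### B.3 Proof of Theorem 1

**Lemma 4.** *Fix a matrix $L^*$ of dimension at most $r$ and a sequence of distinct pairs, $w$ of which are ones of $L^*$. Call a filter covering if it flags all these ones. For $f\sim\mu(r,\alpha,\beta)$ and $\lambda\ge0$,*
$$-\ln\mathbb E\bigl[\mathbb 1[f\text{ covering}]\,e^{-\lambda|f|}\bigr]\le\ln4+\Lambda\Bigl(\alpha(rM+w)+\beta\bigl(w+\tfrac{rN}\alpha\bigr)\Bigr)+\lambda\Bigl(w+\tfrac{rN}\alpha+\tfrac{rM}\beta\Bigr).$$

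*Proof.* Given the panel, call a pair $(i,j)$ *cleared* if $u_i$ lies in the span of the vectors $u_{i'}$ over the earlier zeros $(i',j)$ with $i'$ in the panel. This span is orthogonal to $v_j$, so the ones of $L^*$ are never cleared.

Apply Lemma 3 to the zeros of column $j$, with the uncleared ones active and with panel membership as the coin. An active pair of a panel user increases the dimension of the span. So the number $U$ of uncleared pairs satisfies
$$\mathbb E[U]\le w+rN/\alpha.$$

Given the panel and the landmarks, call the remaining choices *correct* if:

- $\hat u_i=u_i$ for every panel user;
- $X$ is the set of ones in the sequence whose user is in the panel;
- $Y$ is the set of uncleared pairs whose item is a landmark.

Since $(1-\frac1{2MN})^{2MN}\ge\frac14$, the choices are correct with conditional probability at least $e^{-\xi}$. Here $\xi=\ln4+\Lambda(r|\text{panel}|+|X|+|Y|)$, evaluated at the correct $X$ and $Y$. Being cleared does not depend on the landmarks, so
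$$\mathbb E[\xi]\le\ln 4+\Lambda\bigl(\alpha rM+\alpha w+\beta\,\mathbb E[U]\bigr).$$

Let $f^*$ be the filter with correct choices. Its space $F_j$ is the span defined above. Its space $G_i$ is intersected only with spaces containing $u_i$, so $u_i\in G_i$ at all times. Hence $f^*$ flags every uncleared pair, and is covering.

Now fix the panel and apply Lemma 3 to the cleared pairs of row $i$, with the flagged ones active and with landmark status as the coin. An active pair with a landmark item decreases $\dim G_i$. Thus $\mathbb E|f^*|\le\mathbb E[U]+rM/\beta$.

The expectation in the lemma is at least $\mathbb E\,e^{-\xi-\lambda|f^*|}$. Jensen's inequality finishes the proof. ∎

By Lemma 1(a), it suffices to bound the loss of Funnel. Every matrix has dimension at most $N$, so assume $r\le N$. Among the pairs of level $h$, let $N_h$, $W_h$ and $\Delta_h$ count all pairs, the ones of $L$, and the corrupted pairs. The expected loss is at most
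$$B=\mathbb E\Bigl[(N_0-W_0)+\sum_{h=1}^H(W_h+q_hN_h)\Bigr].$$

The level of a pair is determined before its coin is tossed. So, even against an adaptive adversary, the expected number of accepted ones of level $h$ is $q_h\mathbb E[W_h]$. The expected number of accepted corrupted pairs of level $h$ is $q_h\mathbb E[\Delta_h]$.

*The extreme levels.* By (1), (2) and $q_1=1/32$,
$$\mathbb E[(N_0-W_0)+W_1]=O(rn\Lambda+\Delta).$$
Also $q_HN_H\le MN/(16n)\le n$.

*The committees.* Fix $1\le h<H$, and write $q,\alpha,\beta$ for $q_h,\alpha_h,\beta_h$. The penalty is $\lambda=q\,q_{h+1}$. Let $w$ count the ones of $L^*$ among the pairs shown to the committees, so that $\mathbb E[w]\le B+\Delta$. Let $\Psi$ be the left side of Lemma 4 for this realized sequence, taken under the prior of committee $h$.

Committee $h$ flags at least $N_h$ pairs, and it is corrected on every accepted one of level $h+1$. For a covering filter, $m(f)$ is at most the number of accepted corrupted pairs of that level. Apply Lemma 2, take expectations, and divide by $q_{h+1}=q/2$:
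$$\mathbb E[qN_h+W_{h+1}]\le\frac8q\,\mathbb E[\Psi]+4\,\mathbb E[\Delta_{h+1}].\tag{3}$$

The filter that flags everything gives $8\Psi/q\le(8/q)\ln2+4qP$. Lemma 4 holds for every sequence, and hence for the realized one. Using $\beta\le\alpha=q/(64\Lambda^2)$, it gives
$$\frac{8\Psi}q\le\frac{8\ln(8N)}q+\Bigl(\frac1{4\Lambda}+4q\Bigr)w+O\Bigl(\Lambda^2rn+\frac{\Lambda^3\beta rN}{q^2}+\frac{qrM}\beta\Bigr).$$
By the choice of $\beta$, the last two terms are $O(\Lambda^2rM+r\sqrt{\Lambda^3MN/q})$. Combining the two bounds,
$$\frac{8\Psi}q\le\Bigl(\frac1{4\Lambda}+4q\Bigr)w+O\Bigl(\frac\Lambda q+\Lambda^2rn+\min\Bigl\{qP,\ r\sqrt{\Lambda^3MN/q}\Bigr\}\Bigr).$$

*Summing.* We have $H\le\Lambda$, $\sum_{h\ge1}q_h\le1/16$ and $\sum_h1/q_h=O(n)$. In particular, the coefficients of $w$ sum to at most $1/2$.

The two entries of the minimum vary geometrically with $h$, in opposite directions, and meet at the value $\Lambda(r^2MNP)^{1/3}$. The minima therefore sum to at most a constant times this value. Summing (3) and adding the extreme levels gives
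$$B\le\tfrac12(B+\Delta)+O\bigl(\Lambda(r^2MNP)^{1/3}+\Lambda^3rn+\Delta\bigr).$$
Since $B$ is finite, the theorem follows. ∎

### B.4 Proofs of Theorem 2 and Corollary 1

*The graph.* Behrend (1946) proved that for every $s\ge1$ there is a set $A\subseteq[s]$ with no three-term arithmetic progression and with $|A|\ge s\,e^{-O(\sqrt{\ln s})}$. Let $\Gamma_s$ be the bipartite graph on two copies of $[3s]$ that has an edge $(c+z,\,c+2z)$ of colour $c$ for each $c\in[s]$ and $z\in A$.

These $s|A|$ edges are distinct, and each colour class is a matching. The matching is induced. Indeed, if $(c+z_1,\,c+2z_2)$ is an edge with $z_1,z_2\in A$, then $2z_2-z_1\in A$, which forces $z_1=z_2$.

Let $s=r-1$. Take $g$ disjoint copies of $\Gamma_s$, all with the same colours, so that each side has $k=3sg$ vertices. Assign $m=\lfloor M/k\rfloor$ users to each left vertex and $m'=\lfloor N/(2k)\rfloor$ items to each right vertex. Each edge then gives an $m\times m'$ *block* of pairs.

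*The matrix.* Put $a=(mm')^{1/3}$, $p=a/m$ and $p'=a/m'$, so that $pp'=1/a$. Users and items receive tags independently of each other. A user carries each colour present at her vertex with probability $p$, and an item does so with probability $p'$. Unassigned users and items carry no tag. A user likes an item if they share a tag.

For the claim on Boolean rank, the colours of one user or item are chosen independently, and we set $\sigma=1$. For the biclustered claim they are mutually exclusive, and we set $\sigma=s$. After padding with all-one columns, the matrix has Boolean rank at most $r$ in the first case and is $(r,r+1)$-biclustered in the second.

We check that these probabilities are valid. The hypothesis gives
$$\min\{m,m'\}\ge\frac{\min\{M,N\}}{4k}\ge83,$$
so $a\ge16$. It also gives $128\sigma^3k\max\{M,N\}\le\min\{M,N\}^2$, and hence $8\sigma^3\max\{m,m'\}\le\min\{m,m'\}^2$. This says that $\sigma p\le1/2$ and $\sigma p'\le1/2$.

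Since the matchings are induced, a pair in a block of colour $c$ is a one exactly when both its user and its item carry $c$.

*The adversary.* It offers the pairs of all blocks, column by column, with one exception. Once a one is accepted in a block, its row and its column are *retired* from that block, and their remaining pairs there are skipped.

Fix a block of colour $c$. Let $Q$ count its accepted pairs and $S$ its accepted ones. We claim that
$$\mathbb E[S]\le4pp'\,\mathbb E[Q].\tag{4}$$

Fix the algorithm's random bits and a history that ends with the acceptance of a pair $(i,j)$ of this block, before its label is seen. Take any tag assignment that produces this history and in which both $i$ and $j$ carry $c$. Remove $c$ from both.

Among the pairs of all blocks, this changes only entries of this block in row $i$ or column $j$, and only from one to zero. None of the changed entries was accepted earlier, because $i$ and $j$ are not retired. So the new assignment produces the same history. The map is injective and multiplies probabilities by at least $1/(4pp')$. The conditional probability that $(i,j)$ is a one is therefore at most $4pp'$, which proves (4).

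*The loss in one block.* If $\mathbb E[S]\ge a/16$, then (4) shows that the expected number of accepted zeros is at least $(a/4-1)\,\mathbb E[S]\ge a^2/128$.

Otherwise $\Pr[S\ge a/4]\le1/4$. The numbers of users and of items of the block that carry $c$ are binomial with mean $a$. By Chebyshev's inequality, each is below $a/2$ with probability at most $4/a\le1/4$. So with probability at least $1/4$, at least $a/4$ such users and $a/4$ such items are never retired. All pairs between them are offered ones, and all are rejected. The expected loss is then at least $a^2/64$.

*The total.* There are $gs|A|$ blocks. We have $mm'\ge MN/(72s^2g^2)$ and $g\le2MN/P$. The expected loss is therefore at least
$$\frac{gs|A|(mm')^{2/3}}{128}=\Omega\Bigl(\frac{|A|}s\,(s^2MNP)^{1/3}\Bigr).$$
Apply Lemma 1(b), and fix a matrix that attains at least the average. The environment exposes at most $2gs|A|mm'\le MN/(9g)\le P$ pairs. This proves Theorem 2. ∎

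*Proof of Corollary 1.* The upper bound is Theorem 1 with $P=MN$.

For the lower bound, fill some positions of an $M\times\lfloor N/2\rfloor$ zero matrix with fair coins and offer them column by column. The expected loss is half their number. We may fill $r-1$ rows, or $\min\{r-1,\lfloor N/2\rfloor\}$ columns, or $\min\{\Delta,M\lfloor N/2\rfloor\}$ entries. In each case the padded matrix lies in the class. Lemma 1(b) gives a lower bound of $\Omega(r(M+N)+\Delta)$.

If $1000\,r\max\{M,N\}\le\min\{M,N\}^2$, Theorem 2 with $P=MN$ supplies the remaining term. Otherwise $(rMN)^{2/3}\le10\,r\max\{M,N\}$, and that term is already covered. ∎

### B.5 Proof of Theorem 3

The *input* of a station consists of the pairs it receives, their arrival times and attached data, and the trials on which it runs. Since the environment is oblivious, this input depends only on the coins of earlier stations.

**Lemma 5.** *Suppose that the input of Scout$(Z,W)$ contains, in expectation, at most $Z$ suspects and at most $W$ suspect errors. Then, in expectation:*

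- *at most $Z/2$ pairs leave Sieve$(Z,W)$ as suspects;*
- *at most $W/(4\Lambda)$ errors cease to be suspects there;*
- *the two stations make $O(\rho^3n/\eta^{11})$ reads.*

*Proof.* The loop conditions of Algorithm 2 give
$$Z/n\le d\le2Z/n,\qquad\theta\ge1,\qquad\tau\theta=\eta n/W\le1,\qquad\beta\le1.$$
In expectation there are at most $2M+Z/d\le3n$ row chunks and $N+Z/d\le2n$ column chunks.

**Reads.** The first error read in a column chunk must have shown heads. So Scout reads an error in at most $\tau W$ column chunks in expectation, and it makes at most $\tau Z+\tau Wd\le2\gamma n$ reads. Sieve makes at most $qZ\le n+2\rho\gamma n/\eta^3$ reads, since $Z\le n^2$ and $\eta W\ge n$.

This proves the third claim. If $q=1$, every suspect that Sieve processes is read, and the other two claims are trivial. Assume from now on that $q=b/(\eta W)$.

**A reference filter.** Choose $r$ rows that span the row space of $L^*$, and let $v_j\in\{0,1\}^r$ be column $j$ restricted to them. Then $L^*_{i,j}=\langle u_i,v_j\rangle$ for some $u_i\in\mathbb R^r$. Give a row chunk $I$ with user $i$ and guess $y$ the vector $u_I=(u_i,-y)$. Give a column chunk $J$ with item $j$ the vector $v_J=(v_j,1)$. An uncorrupted pair in $I$ and $J$ is an error exactly when $\langle u_I,v_J\rangle\ne0$.

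Given Scout's whole run, let $\omega_J$ be the number of errors in $J$. Call $J$ *dense* if $\omega_J>\theta$. Otherwise say that $J$ has *class* $k$ if $2^k\le\omega_J<2^{k+1}$.

Define a random filter $f^*$ as follows. It labels the dense chunks as dense. It puts each chunk $J$ of class $k$ into a panel, independently with probability $\alpha_k=\eta^4\tau2^k\le1$, and then labels it $(k,v_J)$. It lists no other chunk, and it draws its landmarks as the prior does.

The expected length of this list is at most $W/\theta+\tau W\le2\gamma W/(\eta d)$. A given labelled list of length $x$ has prior probability at least $\frac12e^{-(2\Lambda+\rho)x}$, and $2\Lambda+\rho\le\rho/\eta$. Writing $e^{-\xi}$ for the prior probability of the list of $f^*$, we obtain
$$\mathbb E[\xi]\le b.\tag{5}$$

**The reference filter flags few pairs.** All counts here are expectations.

- Marks cause at most $\tau W\theta d=\eta nd\le2\eta Z$ flags.
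- Dense chunks cause at most $dW/\theta=\gamma W/\eta\le\eta Z$ flags.
- For each $J$ and $k$, a landmark with $G_{J,k}\not\subseteq F_{I,k}$ decreases $\dim G_{J,k}$. By Lemma 3, the subspace test causes at most $2n\Lambda\rho/\beta\le4\eta Z$ flags in total.

Hence
$$\mathbb E|f^*|\le7\eta Z.\tag{6}$$

**Scout leaves no long run of errors unread.** Call the $x$-th error of a class-$k$ chunk *late* if $x\ge\eta2^k$. For each user, guess and class $k$, list the late errors in item order. Let $\mathcal B$ be the event that some such list contains more than $\eta^2/\alpha_k$ consecutive pairs that Scout does not read.

Condition on Scout's input. Each user's pairs arrive in increasing item order and are served first-in-first-out. So whether and when Scout processes $(i,j)$ depends only on which pairs $(i,j')$ with $j'<j$ it reads. Which pairs of item $j$ it reads depends only on their processing order and on their coins.

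By induction on $j$, the coins of the items before $j$ determine which pairs of item $j$ are processed, and in what order. They therefore determine the column chunks of item $j$, their classes and their late errors.

Reveal the coins item by item. A late error is read if it, or an earlier error of its chunk, shows heads. Given the coins of the earlier items, this has probability at least
$$p_k=1-(1-\tau)^{\eta2^k}\ge\tau\eta2^k/2.$$
Each list contains at most one pair per item. So a run of the forbidden length starts at a given position of a given list with probability at most
$$\exp(-p_k\eta^2/\alpha_k)\le e^{-1/(2\eta)}=e^{-200\Lambda}.$$
There are at most $2MN\Lambda$ positions, and so $\Pr[\mathcal B]\le1/(MN)$.

**The reference filter misses few errors.** Call an error *missed* if Scout processes it without reading it and $f^*$ does not flag it. Errors in dense chunks are never missed.

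Call a pair in $I$ and $J$, with $J$ of class $k$, *novel* if $v_J\notin F_{I,k}$ when it is processed. If no novel pair of $J$ is a landmark, then $v_J\in G_{J,k}$ at all times, and every novel pair of $J$ is flagged.

Let $x_{I,k}$ count the pairs of $I$ that lie in class-$k$ chunks and are errors or corrupted. Call $(I,k)$ *light* if $\alpha_kx_{I,k}\le\eta$, and *heavy* otherwise. Every missed error belongs to one of five groups, whose expected sizes we now bound.

1. *Corrupted pairs.* There are at most $\Delta\le\eta W$.

2. *Errors in a column chunk that has a novel landmark.* A row chunk meets each column chunk at most once, and a novel pair in a panel chunk increases $\dim F_{I,k}$. By Lemma 3, each $I$ has at most $\rho/\alpha_k$ novel pairs of class $k$ in expectation. Each is a landmark with probability $\beta$, and then affects at most $2^{k+1}$ errors. Since $2^{k+1}\beta\rho/\alpha_k=2\eta^2W/n$, the total is at most $3n\Lambda\cdot2\eta^2W/n\le6\eta W$.

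3. *Uncorrupted errors of a light $(I,k)$ that are not novel.* Such an error forces $F_{I,k}\not\subseteq u_I^\perp$. One of the $x_{I,k}$ pairs counted above must then lie in a panel chunk, which has probability at most $\eta$. The total is at most $\eta W$.

4. *Errors of non-dense chunks that are not late.* They form at most an $\eta$ fraction of the errors of each chunk, so there are at most $\eta W$.

5. *Missed late errors of a heavy $(I,k)$.* Every error read in a non-dense chunk marks its row chunk, and all later pairs of that row chunk are flagged. So these errors lie in an initial unread run of the late class-$k$ errors of $I$. Outside $\mathcal B$, this run has length at most $\eta^2/\alpha_k\le\eta x_{I,k}$. The total is at most $\eta(W+\Delta)+MN\Pr[\mathcal B]\le3\eta W$.

So at most $12\eta W$ errors are missed in expectation. Sieve's coins are independent of Scout's run and of $f^*$. In the notation of Lemma 2, this gives
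$$\mathbb E[m(f^*)]\le12\,q\,\eta W.\tag{7}$$

**The committee.** Let $\lambda=qW/Z$. For every run of the two stations,
$$\mathbb E_{f\sim\mu}\,e^{-\lambda|f|-m(f)}\ge\mathbb E_{f^*}\,e^{-\xi-\lambda|f^*|-m(f^*)}.$$
Indeed, each list has probability $e^{-\xi}$ under the prior and probability at most 1 under the law of $f^*$, and the landmarks have the same law on both sides. Lemma 2, Jensen's inequality and (5)–(7) give
$$\lambda\,\mathbb E[K]+\mathbb E[S]\le4\,(b+7\lambda\eta Z+12q\eta W)=80\,\eta\,qW.$$

At most $K$ pairs remain suspects, and $\mathbb E[K]\le80\eta Z\le Z/2$. Each error that the committee does not flag causes a correction with probability $q$. The expected number of such errors is therefore $\mathbb E[S]/q\le80\eta W\le W/(4\Lambda)$. ∎

*One stage.* Suppose that at most $W$ errors enter a stage in expectation. This holds for the first stage, where $W=MN$. Guesses do not change before Corrector, so Lemma 5 applies in turn to each of the at most $\Lambda$ values of $Z$. In expectation, at most $W/4$ errors cease to be suspects, and at most $\gamma W/\eta^2$ suspects reach Corrector.

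Corrector reads with probability $q'=32rn\Lambda/W\le1$. By (1) and (2), its expected number of wrong guesses is at most
$$4rn\Lambda/q'+4\Delta\le W/4.$$
Its expected number of reads is at most $32rn\Lambda\gamma/\eta^2$. So at most $W/2$ errors leave the stage in expectation, as the next stage requires.

*All stages.* There are at most $\Lambda$ stages. The total number $Q$ of reads satisfies $\mathbb E[Q]=O(\Lambda^{13}r^3n)$. Let $V_0$ and $V_1$ count the errors that leave the last station with guess 0 and guess 1. By the stopping rule, $\mathbb E[V_0+V_1]\le(\rho n+\Delta)/\eta$.

*Regret.* Take the likes of an optimal schedule. Delete those on trials that are not free, those whose pair is ever read, and those whose pair leaves the last station with guess 0. This deletes at most $2Q+V_0$ likes.

On a free trial, all queues of the current user are emptied. So each remaining like uses a pair that has left the last station with guess 1 by the trial on which it is used. By the optimality of the earliest-deadline rule (Appendix B.1), Relay makes at least this many recommendations on free trials. At most $V_1$ of them are disliked. Hence $R\le2Q+V_0+V_1$, and the theorem follows. ∎

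**Remark.** The same bound holds for one-sided completion with any order of pairs fixed in advance. Send each pair down the line at once, and accept it if it is read or leaves with guess 1. No queue forms, so the sequence that a Scout processes does not depend on its own coins. Its reads on different items are then independent given its input, and the bound on $\Pr[\mathcal B]$ holds with the lists taken in order of arrival. The rest of Lemma 5 is unchanged, and the loss is at most $Q+V_0+V_1$.

### B.6 Proof of Theorem 4

Let $s=\lfloor\sqrt{N/6}\rfloor$. Assign $s$ users to each left vertex of the graph $\Gamma_s$ of Appendix B.4, and $s$ items to each right vertex. The adversary offers all pairs of all blocks, column by column. Run the induced deterministic completion algorithm on the zero matrix. If it accepts at least $|A|s^2/2$ pairs, its loss is at least $|A|s^2/2$.

Otherwise, for some colour $c$, it accepts fewer than $|A|s/2$ pairs in the blocks of colour $c$. These blocks involve $|A|s$ users. Give a single common tag to those of them who have no accepted pair in these blocks, and to all items of these blocks. Let tagged users like tagged items.

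Since the colour class is an induced matching, all offered ones lie in blocks of colour $c$, and none of them was accepted. The run on this matrix is therefore identical to the run on the zero matrix. At least $|A|s/2$ users each have $s$ rejected ones.

In both cases the loss is at least $|A|s^2/2\ge N^{3/2}e^{-O(\sqrt{\ln N})}$, and the padded matrix is $(2,3)$-biclustered. Apply Lemma 1(b). The algorithm and the environment are both deterministic, so the resulting trials can be fixed in advance. ∎
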